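# A nested-ball proof of cubic convergence for a second-order method for variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ solve $0\in f(x)+G(x)$ in Banach spaces, where $G$ has closed graph and $\nabla^2f$ is $L$-Lipschitz near $x^*$. Assume that the inverse of the second-order model of $f+G$ at $x^*$ is $M$-pseudo-Lipschitz around $(0,x^*)$. Geoffroy, Hilout and Piétrus proved that, for every $C>ML/6$ and every starting point close enough to $x^*$, the second-order Taylor method admits a sequence with $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3$. We give a short, self-contained proof of this theorem. Each iterate is found as the common point of a decreasing sequence of balls, the first of which has the required error bound as its radius. No fixed point theorem, perturbation theorem or variational principle is used.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, real or complex. Given a function $f:X\to Y$ and a set-valued map $G:X\rightrightarrows Y$, we are concerned with the inclusion

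$$0\in f(x)+G(x).\tag{1}$$

Dontchev [4] obtained local quadratic convergence for Newton's method applied to (1), under a pseudo-Lipschitz assumption. Geoffroy, Hilout and Piétrus [7] added the second-order term,

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+\tfrac12\nabla^2f(x_k)(x_{k+1}-x_k)^2+G(x_{k+1}),\tag{2}$$

and proved the cubic convergence result restated below as Theorem 3.1. Hölder conditions are treated in [1], and more general approximations of $f$ in [8, 11].

The difficulty is to show that (2) has a solution $x_{k+1}$ close enough to $x^*$. The arguments we know, for this method and its relatives, rely on a general existence theorem. In [7] it is the set-valued fixed point theorem of Dontchev and Hager [5]. Klatte and Kummer [11] use results on successive approximation. For the local analysis of a Halley-type method, Roubal and Valdman [13] use the stability of metric regularity under Lipschitz perturbations (see also [6, Section 5E]). A complete proof along such lines establishes the general theorem, verifies its hypotheses and adjusts its constants.

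Here one construction replaces these three tasks. We rescale the norm of $Y$ so that $M<1$, and consider balls whose radius exceeds the residual of (2) at their centre. By Taylor's inequality, the ball of radius $C\|x_k-x^*\|^3$ about $x^*$ is one of them. By the pseudo-Lipschitz property, each of them near $x^*$ contains another, smaller by the factor $1-M$. These balls shrink to $x_{k+1}$.

The ideas behind this construction are classical. The passage from one centre to the next is the correction step of Lyusternik and Graves [3, 9], which also underlies [5]. Paying for a displacement by a decrease of the residual is the idea of Ioffe's regularity criterion (see [10] and [2, Proposition 1.2]). Nested balls are a familiar route to fixed point theorems (see for instance [12]). Our contribution is the rescaling and the choice of balls, which let a single invariant give the localization, the convergence of the corrections and the constant $C$.

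Section 2 contains the assumptions and the calculus we need. Section 3 gives the proof, followed by a comparison with [7] and two examples.

## 2. Preliminaries and standing assumptions

We write $B_r(x)$ for the closed ball with centre $x$ and radius $r$. The distance to the empty set is $+\infty$.

**Definition 2.1.** Let $\Gamma:Y\rightrightarrows X$ and $\bar x\in\Gamma(\bar y)$. The map $\Gamma$ is *$M$-pseudo-Lipschitz around* $(\bar y,\bar x)$ if, for some $a>0$,

$$\operatorname{dist}(x,\Gamma(y'))\le M\|y-y'\|\quad\text{whenever } y,y'\in B_a(\bar y)\text{ and } x\in\Gamma(y)\cap B_a(\bar x).\tag{3}$$

Fix a solution $x^*$ of (1), and put

$$T_u(x)=f(u)+\nabla f(u)(x-u)+\tfrac12\nabla^2f(u)(x-u)^2,\qquad Q=T_{x^*}+G.$$

Thus $0\in Q(x^*)$, and (2) reads $0\in T_{x_k}(x_{k+1})+G(x_{k+1})$. The assumptions are those of [7]:

- **(H0)** the graph of $G$ is closed;
- **(H1)** the Fréchet derivatives $\nabla f$ and $\nabla^2 f$ exist on a neighbourhood $V$ of $x^*$;
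- **(H2)** $\nabla^2f$ is $L$-Lipschitz on $V$;
- **(H3)** $Q^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$.

From calculus we use the mean value inequality and Taylor's inequality. The latter says that, if the segment $[u,x]$ lies in $V$, then

$$\|f(x)-T_u(x)\|=\Big\|\int_0^1(1-s)\big[\nabla^2f(u+s(x-u))-\nabla^2f(u)\big](x-u)^2\,ds\Big\|\le\frac L6\|x-u\|^3.\tag{4}$$

## 3. Convergence analysis

**Theorem 3.1** (Geoffroy, Hilout and Piétrus [7]). *Assume (H0)–(H3) at a solution $x^*$ of (1), and let $C>ML/6$. Then there is $\delta>0$ such that every $x_0\in B_\delta(x^*)$ is the first term of a sequence $(x_k)$ which satisfies (2), converges to $x^*$, and obeys*

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3\qquad(k\ge0).\tag{5}$$

We first normalize the problem and choose $\delta$. Translate so that $x^*=0$. Since $ML<6C$, there is $t>M$ with $tL<6C$. Multiplying the norm of $Y$ by $t$ affects neither (2) nor (5), and it turns $M$ into $M/t$ and $L$ into $tL$. As (3) remains true when $M$ is increased, we may assume

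$$0<M<1,\qquad L<6C.\tag{6}$$

For $u\in V$ put $Z_u=T_0-T_u$, so that $T_u+G=Q-Z_u$. Both $Z_u(x)$ and its derivative

$$\nabla Z_u(x)=\nabla f(0)+\nabla^2f(0)x-\nabla f(u)-\nabla^2f(u)(x-u)$$

tend to $0$ as $(u,x)\to(0,0)$, because $f$, $\nabla f$ and $\nabla^2f$ are continuous at $0$. Let $a$ be given by (3) for $\Gamma=Q^{-1}$. We can therefore fix $\delta\in(0,a/2]$ such that $B_\delta(0)\subset V$, $C\delta^2<1$ and

$$\|Z_u(x)\|\le a/2,\qquad\|\nabla Z_u(x)\|\le1-M\qquad\text{for all }u,x\in B_\delta(0).\tag{7}$$

The next proposition produces one step of the method.

**Proposition 3.1.** *Assume (H0)–(H3), with the normalization and the number $\delta$ chosen above. For every $u\in B_\delta(0)$ there is $z\in X$ such that $0\in T_u(z)+G(z)$ and $\|z\|\le C\|u\|^3$.*

*Proof.* If $u=0$, take $z=0$. Otherwise put $\rho=C\|u\|^3$, so that $0<\rho<\delta$. Call a ball $B_r(x)$ *good* if it lies in $B_\delta(0)$ (so $r\le\delta$) and

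$$\operatorname{dist}(Z_u(x),Q(x))<r.$$

The left-hand side equals the residual $\operatorname{dist}(0,T_u(x)+G(x))$.

*The ball $B_\rho(0)$ is good.* Indeed $0\in Q(0)$, and $\|Z_u(0)\|=\|f(0)-T_u(0)\|<\rho$ by (4) and (6).

*Every good ball $B_r(x)$ contains a good ball of radius $(1-M)r$.* Pick $y\in Q(x)$ with $\|y-Z_u(x)\|<r$. By (7) and $r\le\delta\le a/2$, the vectors $x$, $y$ and $Z_u(x)$ have norm at most $a$. So (3), applied with $y'=Z_u(x)$, gives a point $x'$ with

$$Z_u(x)\in Q(x'),\qquad\|x'-x\|<Mr.$$

Then $B_{(1-M)r}(x')\subset B_r(x)$. This smaller ball is good because, by (7) and the mean value inequality,

$$\operatorname{dist}(Z_u(x'),Q(x'))\le\|Z_u(x')-Z_u(x)\|\le(1-M)\|x'-x\|<(1-M)r.$$

Starting from $B_\rho(0)$, we obtain nested good balls whose radii tend to $0$. Their centres $z_n$ form a Cauchy sequence, with a limit $z\in B_\rho(0)$. Since the balls are good, there are $g_n\in G(z_n)$ with $T_u(z_n)+g_n\to0$. Hence $g_n\to-T_u(z)$, and (H0) gives $-T_u(z)\in G(z)$. ∎

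*Proof of Theorem 3.1.* Given $x_k\in B_\delta(0)$, let $x_{k+1}$ be a point supplied by Proposition 3.1 for $u=x_k$. Then (2) and (5) hold, and $\|x_{k+1}\|\le C\delta^2\|x_k\|$. As $C\delta^2<1$, the construction stays in $B_\delta(0)$ and $x_k\to0$. ∎

**Remark 3.1.** The proof in [7] also uses $Q$ and $Z_u$. It goes on to introduce the set-valued maps $Q^{-1}\circ Z_{x_k}$ and to verify the two hypotheses of the fixed point theorem of [5]. This takes three Taylor estimates, an expansion of differences of quadratic terms, a bound on $\nabla^2f$ and an auxiliary contraction constant. The fixed point theorem then needs its own proof.

The argument above uses one Taylor estimate, the continuity statement (7) and one application of (3) inside an induction. No step lengths are summed. The inclusion of each ball in the previous one keeps the centres where (3) applies, makes them converge, and yields (5).

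The last two remarks are not needed for the proof. They show that neither the strict inequality used in the rescaling nor the appeal to completeness can be avoided.

**Remark 3.2.** The theorem can fail for $C=ML/6$. Take $X=Y=\mathbb R$, $f(x)=x^3$, $G(x)=\{x\}$ and $x^*=0$. Then (H0)–(H3) hold with $M=1$ and $L=6$. With $u=x_0$ and $x=x_1$, relation (2) becomes

$$x\,\big(1-3u(u-x)\big)=-u^3.\tag{8}$$

If $0<u\le1/3$ and $|x|\le u^3$, the factor $1-3u(u-x)$ lies in $(0,1)$, so (8) is impossible. Thus (5) fails with $C=1$ for starting points arbitrarily close to $x^*$.

**Remark 3.3.** The theorem can fail in normed spaces that are not complete. Let $X=Y$ be the space of real polynomials on $[0,1]$ with the supremum norm, and define $f$ and $G$ by the same formulas as in Remark 3.2. Again (H0)–(H3) hold at $x^*=0$, and the first step of (2) is (8). Completing the square in (8) gives

$$(6ux+1-3u^2)^2=1-6u^2-3u^4.$$

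If $u$ is nonconstant, the right-hand side has a negative leading coefficient, so it is not the square of a real polynomial. Hence no $x_1$ exists for any nonconstant $x_0$, however small.
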